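# Routing Advice Without Compliance on Networks With Horizontal Queues

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks what a traffic coordinator can achieve on a network with horizontal queues when no driver is compliant. The coordinator draws a steady state (flows and congestion states) at random and privately tells each driver which route to take. Following the advice must minimize each driver's expected latency. With non-decreasing latencies, such advice is known to be useless. With horizontal queues, we show that it approaches the social optimum on every network that can carry its demand, with capacity to spare, after the loss of any one link. For parallel networks with convex congested latencies, we find the exact demand threshold for such advice to exist. It falls short of the total capacity by less than the largest link capacity. For these networks we also determine when the social optimum can be approached, and show that it suffices to congest one link at a time. The optimal cost is computable in polynomial time on parallel networks with triangular fundamental diagrams, whereas existence is NP-hard to decide when concave diagrams with three linear pieces are allowed.**

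***Index Terms*—Correlated equilibrium, horizontal queues, price of stability, routing, Stackelberg game, transportation networks.**

## I. Introduction and Main Results

### A. Motivation and Related Work

Krichene, Reilly, Amin, and Bayen [1] introduced a routing game in which a road can carry the same flow in two ways: quickly at low density, or slowly in a queue. On parallel networks, they found the largest demand that admits a Nash equilibrium. They also found an optimal strategy, Non-Compliant First (NCF), for a coordinator who controls a fraction $\alpha$ of the demand $r$. NCF reaches the social optimum only if the non-compliant flow $(1-\alpha)r$ fits on the fastest link. Work on mixed autonomy in this model likewise relies on drivers who accept slower routes [2].

We ask whether the coordinator can do without such drivers, using only private, randomized advice that every driver wants to follow. This is a correlated equilibrium [3] of the game.

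For vertical queues the answer is negative. Díaz, Mitsche, Rustagi, and Saia [4] showed that correlation does not lower the cost of non-atomic routing on parallel links. Koessler, Scarsini, and Tomala [5] showed that, in any non-atomic game with a convex potential, every correlated equilibrium is a mixture of Nash equilibria. Accordingly, the literature on route recommendations relies on the coordinator's private knowledge of the network [6]–[8]. Our coordinator has no such knowledge.

The closest positive results concern other games. Correlation can help in congestion games with finitely many players [9]. It also helps in two-action El Farol games with non-monotone costs [4], whose best mediator was found by Mitsche, Saad, and Saia [10]. The idea of mixing a good outcome with a threatening one is taken from [4], where it is applied to a virus inoculation game. We also use pipage rounding [11] and the ellipsoid approach to optimal correlated equilibria [12], [13]. To our knowledge, correlated equilibria have not been studied for the latencies of [1].

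Horizontal queues supply an unusually cheap threat. As the flow on a congested link tends to zero, its latency tends to infinity. Its total cost stays bounded, because this cost equals the number of vehicles on the link. A rare jam can therefore deter every deviation at little expense. When the network cannot spare a link, the threat on that link is bounded, and most of the paper deals with this case.

### B. Latency Functions

We use the class of [1]. Link $n$ has length $L_n$, capacity $c_n$, and a continuous concave fundamental diagram. The diagram increases linearly up to capacity, then decreases strictly to zero at density $\rho_n^{\max}$.

The link is either in *free-flow* ($m_n=0$), with flow $x_n\in[0,c_n]$ and latency $\ell_n=a_n>0$, or *congested* ($m_n=1$), with $x_n\in(0,c_n)$ and $\ell_n=g_n(x_n)$. The product $xg_n(x)$ equals $L_n$ times the congested density at flow $x$. This gives two properties.

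- **(P1)** $g_n$ is continuous and strictly decreasing, and extends continuously by $g_n(c_n)=a_n$.
- **(P2)** $xg_n(x)$ is concave and strictly decreasing, and tends to $J_n=L_n\rho_n^{\max}$ as $x\to0$.

In particular, in every state and for every $x\in(0,c_n)$,
$$x_n\ell_n\le J_n,\qquad g_n(x)\ge a_nc_n/x. \tag{1}$$
Let $J=\sum_nJ_n$. We call a link *convex* if $g_n$ is convex. The triangular diagram, used in the numerical study of [1], gives the convex link
$$g_n(x)=a_n+J_n\left(\frac1x-\frac1{c_n}\right). \tag{2}$$

### C. Model

A parallel network has $N\ge2$ links with $a_1<\dots<a_N$ and demand $r>0$. An *assignment* $z=(\boldsymbol x,\boldsymbol m)$ gives a state to each link, with $\sum_nx_n=r$. Its cost is $C(z)=\sum_nx_n\ell_n$, and $C^\star(r)$ denotes the minimum cost.

A *lottery* is a finitely supported distribution over assignments. The coordinator announces the lottery and draws an assignment in secret. It then recommends link $n$ to a uniformly chosen mass $x_n$ of drivers. Link $n$ is *used* if $\mathbb E[x_n]>0$. A driver sent to a used link $n$ evaluates a random variable $Z$ by
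$$\mathbb E_n[Z]=\mathbb E[x_nZ]/\mathbb E[x_n].$$

***Definition 1: Obedient Lottery:*** Let $G_{nk}=x_n(\ell_k-\ell_n)$. A lottery is *obedient* if $\mathbb E[G_{nk}]\ge0$ for all $n,k$. We write $V(r)$ for the infimum of $\mathbb E[C]$ over obedient lotteries.

Equivalently, $\mathbb E_n[\ell_n]\le\mathbb E_n[\ell_k]$ for every used link $n$ and every $k$. This is the correlated Wardrop equilibrium of [4], [5], with the congestion state included in the outcome.

On a general directed network with several origin–destination pairs, the routes are the simple paths. An assignment consists of route flows $f_P$ and link states. A lottery is obedient if $\mathbb E[f_P(\ell_{P'}-\ell_P)]\ge0$ for all routes $P,P'$ of the same pair, where $\ell_P=\sum_{e\in P}\ell_e$.

The model is static, and the coordinator selects $\boldsymbol m$ along with $\boldsymbol x$. In [1], the most favorable congestion state is selected. Here unfavorable ones are sometimes selected on purpose, which in practice would require a device such as metering at link exits. This power alone gives no improvement over the best Nash equilibrium: if the draw were public, every drawn assignment would have to be a Nash equilibrium.

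### D. Main Results

Call a network *secure* if, for each link $e$, the demands can be routed without $e$ while keeping every link strictly below capacity. With one origin–destination pair, it suffices that $r$ be less than the maximum flow minus the largest capacity.

***Theorem 1: Secure Networks:*** Consider a secure network of any topology, with latencies as in Section I-B. For every assignment $z$ and every $\varepsilon\in(0,1)$, some obedient lottery draws $z$ with probability at least $1-\varepsilon$. Its expected cost is at most $C(z)+\varepsilon J$, and its latencies are $O(1/\varepsilon)$, with a constant depending on the instance and on $z$. In particular, the infimum cost of obedient lotteries equals the socially optimal cost.

The remaining results concern parallel networks. Let $Q_K=c_1+\dots+c_K$. For $y\in[0,c_k)$, let
$$h_k(y)=g_k(c_k-y)-a_k$$
be the delay on link $k$ when it is congested at $y$ below capacity. For $\sigma>0$, define
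$$\Phi_K(\sigma)=\sum_{k<K:\ c_k>\sigma}\frac{a_K-a_k}{h_k(\sigma)}. \tag{3}$$
For $K\ge2$, the function $\Phi_K$ is continuous, tends to infinity at zero, and decreases strictly until it vanishes at $\max_{k<K}c_k$. Let $\sigma_K$ be the unique solution of $\Phi_K(\sigma)=1$, and let $\sigma_1=0$. Set
$$R_K=Q_K-\sigma_K,\qquad r^{\rm CE}=\max_KR_K .$$

***Definition 2: Admissible Index:*** An index $K$ is *admissible* if $r<R_K$, or if $r=R_K$ and $c_k>\sigma_K$ for all $k<K$.

***Theorem 2: Maximum Demand:*** On a parallel network with convex links, an obedient lottery exists if and only if some index is admissible. Thus one exists for $r<r^{\rm CE}$, and none exists for $r>r^{\rm CE}$. Moreover, $r^{\rm CE}>Q_N-\max_nc_n$.

***Definition 3: Essential Link:*** Let $K$ be the largest admissible index. A link $k\le K$ is *essential* if $c_k>Q_K-r$, that is, if the other links among the first $K$ cannot carry the demand.

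***Theorem 3: Optimal Advice:*** Consider a parallel network with convex links for which some index is admissible.

- **(a)** For every $\varepsilon>0$, some obedient lottery of expected cost at most $V(r)+\varepsilon$ never congests two links at once.
- **(b)** Let $l$ be the last link used by the social optimum. Then $V(r)=C^\star(r)$ if and only if none of the links $1,\dots,l-1$ is essential.
- **(c)** For triangular diagrams with rational data, admissibility can be tested and $V(r)$ computed exactly in polynomial time. A lottery as in (a) can be computed in time polynomial in the input size and $\log(1/\varepsilon)$.

***Theorem 4: Three Linear Pieces:*** Deciding whether an obedient lottery exists is NP-hard on parallel networks whose fundamental diagrams are concave and piecewise linear with at most three pieces.

Table I compares these results with those of [1].

**TABLE I. Parallel networks with convex links and no compliant flow**

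| | Nash equilibria [1] | Obedient lotteries |
|---|---|---|
| Maximum demand | can be arbitrarily close to $Q_N/N$ | exceeds $Q_N-\max_nc_n$ |
| Congested links in the best solution | all used links but one | at most one at a time (within any $\varepsilon$) |
| Optimal cost reached or approached | only if $r\le c_1$ | whenever $r\le Q_N-\max_nc_n$ |
| Computing the best cost | polynomial | polynomial for triangular diagrams |

## II. Secure Networks

*Proof of Theorem 1:* Let $E$ be the set of links that lie on some route. For $e\in E$, choose a flow $f^e$ that avoids $e$ and keeps all links strictly below capacity. Mix it with a small multiple of the flow that spreads each demand evenly over the routes avoiding $e$. We may then assume that every route avoiding $e$ has flow at least $2\kappa$ in $f^e$, for some $\kappa>0$ independent of $e$.

Choose a route through $e$, and move flow $\delta$ onto it from a route of the same pair that avoids $e$. Declare $e$ congested and all other links in free-flow. For all small $\delta>0$, this defines an assignment $z^e$ in which every route avoiding $e$ has flow at least $\kappa$.

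Draw $z$ with probability $1-\varepsilon$ and each $z^e$ with probability $\varepsilon/|E|$. Let $P\ne P'$ be routes of the same pair. Both are simple paths, so $P'$ contains a link $e\notin P$. In every assignment $f_P\ell_P\le C\le J$ by (1). Counting only the contribution of $z^e$ to $\mathbb E[f_P\ell_{P'}]$ gives
$$\mathbb E[f_P(\ell_{P'}-\ell_P)]\ \ge\ \frac{\varepsilon}{|E|}\,\kappa\,\frac{a_ec_e}{\delta}-J .$$
Take $\delta=\gamma\varepsilon$, with $\gamma>0$ small enough and independent of $\varepsilon$. The right side is then non-negative for every $e$, so the lottery is obedient. The bounds on cost and latency follow from $C\le J$ and $g_e(\delta)\le J_e/\delta$. ■

The growth of the latencies cannot be avoided.

***Proposition 1: Bounded Latencies:*** On a parallel network with triangular diagrams and $r>c_1$, an obedient lottery whose latencies are at most $\Lambda$ has expected cost at least $C^\star(r)+\gamma'/\Lambda$. Here $\gamma'>0$ depends only on the instance.

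*Proof:* Let $y_1=c_1-x_1$. Summing $\mathbb E[G_{n1}]\ge0$ over $n\ge2$ gives
$$r\,\mathbb E[\ell_1-a_1]\ge(r-c_1)(a_2-a_1).$$
When link 1 is congested, (1) gives $1/x_1\le\Lambda/(a_1c_1)$. Hence, by (2), $\ell_1-a_1\le J_1\Lambda y_1/(a_1c_1^2)$ in every state. It follows that $\mathbb E[y_1]$ is at least a positive constant over $\Lambda$. Finally, $C\ge C^\star(r)+(a_2-a_1)y_1$, as one sees by putting all links in free-flow and moving $y_1$ onto link 1. ■

## III. Existence of Obedient Lotteries

In this section and the next, the network is parallel and its links are convex. Each $h_k$ is then convex and increasing, with $h_k(0)=0$. If $r\le c_1$, sending everyone to link 1 in free-flow is both obedient and socially optimal, and Theorems 2 and 3 require no further argument. We therefore assume $r>c_1$.

We write $y_k=c_k-x_k$ and, for a used link $n$, $\bar\ell_n=\mathbb E_n[\ell_n]$.

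### A. A Necessary Condition

Delay on a link requires unused capacity, and the total unused capacity is fixed by the demand.

***Lemma 1: Delay Budget:*** Consider a lottery that uses only links $1,\dots,K$. Suppose $\sigma=Q_K-r>0$, and let $B=\{k\le K:c_k>\sigma\}$. If link $n$ is used and $\mathbb E[G_{nk}]\ge0$ for all $k\in B$, then
$$\sum_{k\in B}\frac{(\bar\ell_n-a_k)^+}{h_k(\sigma)}\ \le\ \frac1\sigma\sum_{k\in B}\mathbb E_n[y_k]\ \le\ 1. \tag{4}$$

*Proof:* In every drawn assignment, $y_1,\dots,y_K$ are non-negative and sum to $\sigma$. This gives the second inequality. For $k\in B$, convexity gives
$$\ell_k-a_k\le h_k(y_k)\le y_kh_k(\sigma)/\sigma .$$
Apply $\mathbb E_n$, use $\bar\ell_n\le\mathbb E_n[\ell_k]$, and sum over $k\in B$. ■

***Lemma 2:*** The last link used by an obedient lottery has an admissible index.

*Proof:* Let $K\ge2$ be that link, and let $\sigma=Q_K-r$. If $\sigma=0$, links $1,\dots,K$ are always saturated and in free-flow, so $\mathbb E[G_{K1}]<0$. Thus $\sigma>0$. Since $\bar\ell_K\ge a_K$, Lemma 1 with $n=K$ gives $\Phi_K(\sigma)\le1$. This means $\sigma\ge\sigma_K$, that is, $r\le R_K$.

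Suppose $r=R_K$. Both inequalities in (4) are then equalities. If some $j<K$ had $c_j\le\sigma$, it would follow that $\mathbb E_K[y_j]=0$. Then $\mathbb E_K[\ell_j]=a_j<\bar\ell_K$, contradicting obedience. ■

### B. A Relaxation

Assume that some index is admissible. From now until the end of Section IV, $K$ denotes the largest one, except in Section III-C. Let $\sigma=Q_K-r\ge\sigma_K>0$, and let $B$ be the set of essential links.

***Definition 4: Relaxed Lottery:*** A lottery is *relaxed* if it uses only links $1,\dots,K$, congests only essential links, and satisfies $\mathbb E[G_{nk}]\ge0$ for all $n\le K$ and $k\in B$.

The relaxation ignores deviations to non-essential links, because these can be deterred at arbitrarily small cost. We first construct a relaxed lottery by letting a single jam rotate among the essential links.

***Lemma 3: Rotating Jam:*** There is a relaxed lottery $\mu^\circ$ that uses all of the links $1,\dots,K$. If $r<R_K$, it satisfies $\mathbb E[G_{nk}]>0$ for all $n\le K$ and $k\in B\setminus\{n\}$.

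*Proof:* If $B$ is empty, take the free-flow assignment $x_n=rc_n/Q_K$ for $n\le K$. Otherwise, define the strictly increasing affine function
$$\psi(\lambda)=\sum_{k\in B}\frac{\lambda-a_k}{h_k(\sigma)}. \tag{5}$$
We have $\psi(a_K)=\Phi_K(\sigma)\le1$, strictly if $r<R_K$. Thus $\psi(\lambda)=1$ for some $\lambda\ge a_K$, with $\lambda>a_K$ if $r<R_K$.

With probability $p_k=(\lambda-a_k)/h_k(\sigma)$, congest link $k\in B$ at flow $c_k-\sigma$ and saturate the other links among the first $K$. Then $\mathbb E[\ell_k]=\lambda$ for all $k\in B$.

Fix $k\in B$. For $n\le K$ outside $B$, we have $\mathbb E[G_{nk}]=c_n(\lambda-a_n)$. For $n\in B\setminus\{k\}$, writing $x_n=c_n-y_n$ gives
$$\mathbb E[G_{nk}]=\mathbb E[y_n(\ell_n-\ell_k)]=\sigma p_n\big(a_n+h_n(\sigma)-a_k\big)\ge\sigma p_n(\lambda-a_k),$$
where we used $h_n(\sigma)\ge p_nh_n(\sigma)=\lambda-a_n$. These quantities are non-negative, and positive if $\lambda>a_K$. ■

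***Lemma 4: The Relaxation Is Exact:***

- **(i)** For every obedient lottery, there is a relaxed lottery of no greater expected cost.
- **(ii)** For every relaxed lottery $\mu$ and every $\varepsilon>0$, there is an obedient lottery whose expected cost exceeds that of $\mu$ by at most $\varepsilon$. It is a mixture of $\mu$ and of assignments with at most one congested link.

*Proof:* (i) By Lemma 2, an obedient lottery uses only links $1,\dots,K$. Put every non-essential link in free-flow, keeping its flow. This does not increase $C$, and does not decrease $G_{nk}$ for $k\in B$.

(ii) We first claim that, if $K<N$, every used link $n$ of every relaxed lottery satisfies
$$\bar\ell_n<a_{K+1}. \tag{6}$$
Otherwise, Lemma 1 gives $\Phi_{K+1}(\sigma)\le1$, so $\sigma_{K+1}\le\sigma$. Then $R_{K+1}\ge r+c_{K+1}>r$, contradicting the maximality of $K$.

*Case 1: $r=R_K$.* All links $k<K$ are essential, and $\psi(a_K)=1$. Lemma 1 gives $\psi(\bar\ell_n)\le1$, hence $\bar\ell_n\le a_K$, for every used link $n$. No deviation to a link $k\ge K$ is then profitable, so $\mu$ itself is obedient.

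*Case 2: $r<R_K$.* For $\eta\in(0,1)$, let $\mu'=(1-\eta)\mu+\eta\mu^\circ$. By Lemma 3 and (6), under $\mu'$,
$$\mathbb E[G_{nk}]>0\quad\text{whenever } n\le K,\ k\ne n,\ \text{and } k\in B\text{ or }k>K. \tag{7}$$
If all links $j\le K$ are essential, $\mu'$ is obedient.

Otherwise, each non-essential $j\le K$ has $Q_K-c_j\ge r$. For small $\delta>0$, let $z^j$ congest link $j$ at flow $\delta$, and give each other link $n\le K$ the free-flow load
$$(r-\delta)\,c_n/(Q_K-c_j).$$
Draw from $\mu'$ with probability $1-\theta$, and draw a uniformly random $z^j$ with probability $\theta$.

By (1), $G_{nk}\ge-J$ in every assignment. We can therefore fix $\theta>0$, independently of $\delta$, so small that (7) still holds. For a non-essential $j\le K$ and any other $n\le K$,
$$\mathbb E[G_{nj}]\ \ge\ \frac{\theta}{K}\cdot\frac{(r-\delta)c_n}{Q_K-c_j}\cdot\frac{a_jc_j}{\delta}-J,$$
which is positive for small $\delta$. The lottery is then obedient. Its expected cost exceeds that of $\mu$ by at most $(\eta+\theta)J$, which can be made at most $\varepsilon$. ■

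*Proof of Theorem 2:* Necessity is Lemma 2. Sufficiency follows from Lemma 3 and Lemma 4(ii). The last assertion follows from $\sigma_N<\max_{k<N}c_k$. ■

### C. Triangular Diagrams

***Corollary 1:*** Suppose the diagrams are triangular. Fix any index $K$, and let $\beta_k=c_k(a_K-a_k)/J_k$. Then
$$\sigma_K=\max_{S\subseteq\{1,\dots,K-1\}}\ \frac{\sum_{k\in S}\beta_kc_k}{1+\sum_{k\in S}\beta_k}. \tag{8}$$

*Proof:* By (2), $h_k(\sigma)=J_k\sigma/(c_k(c_k-\sigma))$. The equation for $\sigma_K$ thus reads $\sigma_K=\sum_{k<K}\beta_k(c_k-\sigma_K)^+$. Hence $\sigma_K\ge\sum_{k\in S}\beta_k(c_k-\sigma_K)$ for every $S$, with equality for $S=\{k<K:c_k>\sigma_K\}$. ■

In the same notation, the maximum demand for a Nash equilibrium [1, Corollary 2] is
$$r^{\rm NE}=\max_K\Big(Q_K-\sum_{k<K}\frac{\beta_kc_k}{1+\beta_k}\Big).$$
A Nash equilibrium loses capacity on every fast link simultaneously, while the links share a single loss in (8). For example, take $c_n=1$, $a_n=M^n$, and $J_n=2a_n$. As $M\to\infty$, we get $r^{\rm NE}\to1$, whereas $r^{\rm CE}>N-1$ for every $M>1$.

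## IV. Optimal Obedient Lotteries

### A. Reduction to a Finite Linear Program

Call an assignment *basic* if it uses only links $1,\dots,K$, congests only essential links, and has at most one link that is neither empty nor saturated. There are finitely many basic assignments, and each has at most one congested link.

***Lemma 5: Rounding:*** Let $z$ be an assignment on links $1,\dots,K$ that congests only essential links. There is a lottery on basic assignments with $\mathbb E[C]\le C(z)$ and $\mathbb E[G_{nk}]\ge G_{nk}(z)$ for all $n,k\le K$.

*Proof:* Let $\varphi_k=g_k$ if link $k$ is congested in $z$, and $\varphi_k\equiv a_k$ otherwise. Each $\varphi_k$ is convex, and $x\varphi_k(x)$ is concave by (P2). Let
$$X=\Big\{\boldsymbol x\in\prod_{n\le K}[0,c_n]:\ \sum_{n\le K}x_n=r\Big\}.$$
On $X$, every essential link has $x_k\ge c_k-\sigma>0$. Each point of $X$ therefore defines an assignment with latencies $\varphi_k(x_k)$, where saturated links are declared to be in free-flow.

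Consider a segment of $X$ on which only $x_i$ and $x_j$ vary, with $x_i+x_j=s$. On this segment, each $x_n\varphi_n(x_n)$ is concave. For $n\ne k$, the function $x_n\varphi_k(x_k)$ is convex, as the following cases show.

- If $k\notin\{i,j\}$, it is affine.
- If $k\in\{i,j\}$ and $n\notin\{i,j\}$, it is a non-negative multiple of $\varphi_k(x_k)$.
- If $\{n,k\}=\{i,j\}$, it equals $s\varphi_k(x_k)-x_k\varphi_k(x_k)$.

Thus $C$ is concave and every $G_{nk}$ is convex on the segment.

If two links $i,j$ are neither empty nor saturated, replace $\boldsymbol x$ by the lottery with mean $\boldsymbol x$ on the endpoints of the maximal such segment. By Jensen's inequality, $\mathbb E[C]$ does not increase and no $\mathbb E[G_{nk}]$ decreases. Each endpoint has fewer links that are neither empty nor saturated, so repeating the step ends at basic assignments. ■

*Proof of Theorem 3(a) and (b):* By Lemmas 3–5, $V(r)$ is the attained minimum of the following linear program, whose variables are indexed by basic assignments:
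$$\begin{aligned}\text{minimize}\quad&\textstyle\sum_z\mu_zC(z)\\ \text{subject to}\quad&\textstyle\sum_z\mu_zG_{nk}(z)\ge0\qquad(n\le K,\ k\in B\setminus\{n\}),\\&\textstyle\sum_z\mu_z=1,\qquad\mu\ge0.\end{aligned} \tag{9}$$
Applying Lemma 4(ii) to an optimal solution proves (a).

The unique social optimum $z^\star$ fills links $1,\dots,l$ in order, all in free-flow. It is basic, since $r\le Q_K$. Because (9) attains its minimum, $V(r)=C^\star(r)$ holds exactly when the point mass at $z^\star$ is feasible in (9). Now $G_{nk}(z^\star)=x_n^\star(a_k-a_n)$ is negative exactly when $k<n\le l$. This proves (b). ■

### B. Polynomial-Time Computation

Program (9) has at most $N^2$ constraints besides non-negativity, but may have exponentially many variables. We use the following consequence of the ellipsoid method [14, Theorem 6.4.9 and Lemma 6.5.15]. Suppose the inequalities of a rational linear program have polynomial encoding length and admit a polynomial-time separation algorithm. Then optimal solutions of the program and of its dual can be found in polynomial time.

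*Proof of Theorem 3(c):* Admissibility is tested by evaluating the rational number $\Phi_j(Q_j-r)$ for each $j\ge2$ with $Q_j>r$. This determines $K$ and $B$.

The dual of (9) maximizes $v$ over $v\in\mathbb R$ and $u\ge0$, subject to
$$v\le F(z):=C(z)-\sum_{n,k}u_{nk}G_{nk}(z)\qquad\text{for all basic }z.$$
It suffices to minimize $F$ over basic assignments for a given rational $u\ge0$.

With all links in free-flow, $F$ is a linear function $F_0$ on $X$. Filling links greedily gives a basic minimizer of $F_0$.

Now fix $k\in B$. Let $F_k$ be the function on $X$ obtained by giving link $k$ latency $g_k(x_k)$ and leaving the other links in free-flow. By (2),
$$F_k(\boldsymbol x)=b_0+\sum_{n\le K}b_nx_n-\frac{J_k}{x_k}\sum_{n\ne k}u_{nk}x_n,$$
where the rational coefficients $b_n$ are computable in polynomial time.

For fixed $x_k$, this function is minimized by filling the other links in increasing order of $b_n-J_ku_{nk}/x_k$. These keys are affine in $1/x_k$, so they have $O(N^2)$ crossing points. Take one order for each interval between crossing points, including the two unbounded intervals. For every value of $x_k$, at least one of these $O(N^2)$ orders sorts the keys.

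Choose a minimizer of $F_k$ on $X$ that is filled greedily in one of these orders. At most one link $j\ne k$ is neither empty nor saturated. If there is such a link, consider the maximal segment that exchanges flow between $j$ and $k$. By the proof of Lemma 5, $F_k$ is concave on it, so one of its endpoints is also a minimizer. Since $x_k$ cannot vanish on $X$, we obtain a minimizer of one of two kinds.

1. It has $x_k=c_k$. Then $F_k=F_0$ at this point, so the minimizer of $F_0$ is at least as good.
2. It saturates an initial segment of one of the orders and puts all remaining flow on link $k$.

Enumerating links $k$, orders, and initial segments gives $O(N^4)$ candidates of the second kind. Those that lie in $X$ are basic. The best of these and of the minimizer of $F_0$ minimizes $F$ over all basic assignments. This is the required separation algorithm, so (9) can be solved in polynomial time.

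Finally, $\mu^\circ$ is rational with polynomial encoding length. In Case 2 of Lemma 4, the expectations in (7) are at least $\eta$ times their positive values under $\mu^\circ$. Hence $\eta$, $\theta$, and $\delta$ can be chosen with encoding length polynomial in the input size and $\log(1/\varepsilon)$. ■

## V. Hardness for Diagrams With Three Pieces

With convex links, unused capacity creates the most delay when it is concentrated on one link. A kink in the congested branch can instead give each link a preferred jam size. The coordinator then faces a packing problem.

*Proof of Theorem 4:* We reduce from PARTITION [15]. Given positive integers $w_1,\dots,w_q$ with sum $2T$ and each $w_i\le T$, one must decide whether some of them sum to $T$.

*Construction.* Set
$$U_i=5^iT,\qquad\sigma=T+\sum_{i=1}^qU_i,\qquad c=4\sigma,\qquad N=4q+1,\qquad r=Nc-\sigma.$$
Every link has capacity $c$. Link $N$ is triangular, with $a_N=2$ and $J_N=4c$.

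The other links form $q$ groups of four. Group $i$ has two *heavy* links with $d_k=U_i+w_i$ and two *light* links with $d_k=U_i$. Thus $d_k\le\sigma$ and $\sum_{k<N}d_k=4\sigma$. For $k<N$, define
$$a_k=1+\frac{k}{3N},\qquad H_k=4(2-a_k),\qquad h_k(y)=H_k\,\frac{y+(c-2d_k)\min\{y/d_k,1\}}{c-y}.$$
For a link of unit length, the congested density at flow $c-y$ is
$$(c-y)\big(a_k+h_k(y)\big)=a_kc+(H_k-a_k)y+H_k(c-2d_k)\min\{y/d_k,1\}.$$
Since $H_k>a_k$, this is strictly increasing and concave in $y$, with one breakpoint. It therefore defines a concave diagram with three linear pieces. The construction has polynomial size.

We claim that
$$h_k(y)\le H_ky/d_k\quad\text{for }y\in[0,\sigma],\quad\text{with equality only at }y\in\{0,d_k\}. \tag{10}$$
For $y\le d_k$, the ratio $h_k(y)/y=H_k(c-d_k)/(d_k(c-y))$ increases strictly to $H_k/d_k$. For $d_k<y\le\sigma$, strict inequality in (10) is equivalent to $(y-d_k)(c-y-2d_k)>0$. This holds because $c=4\sigma$.

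*An obedient lottery gives a partition.* Every assignment has $\sum_{k\le N}y_k=\sigma$, so link $N$ is used. For $k<N$, obedience and (10) give
$$H_k/4=2-a_k\le\mathbb E_N[\ell_k-a_k]\le\mathbb E_N[h_k(y_k)]\le H_k\,\mathbb E_N[y_k]/d_k .$$
Thus $\mathbb E_N[y_k]\ge d_k/4$. These lower bounds sum to $\sigma$, so all the inequalities are equalities. Every drawn assignment therefore has $y_k\in\{0,d_k\}$ for $k<N$, and $\sum_{k<N}y_k=\sigma$.

Fix such an assignment. Let $n_i\in\{0,\dots,4\}$ count the links of group $i$ with $y_k=d_k$. Let $w\in[0,4T]$ be the total of the terms $w_i$ contributed by the heavy links among them. Then
$$\sum_in_iU_i+w=\sum_iU_i+T.$$
Reducing modulo $5T$ gives $w=T$. Uniqueness of base-5 expansions then gives $n_i=1$ for all $i$. The groups whose selected link is heavy form a solution of PARTITION.

*A partition gives an obedient lottery.* Choose one side of the partition by a fair coin. Independently in each group, select a uniformly random heavy link if the group belongs to the chosen side, and a uniformly random light link otherwise. Congest each selected link at flow $c-d_k$, and saturate all other links. The selected $d_k$ sum to $\sigma$, so this is an assignment.

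Each link $k<N$ is selected with probability $1/4$, so $\mathbb E[\ell_k]=2$ for every $k\le N$. Hence
$$\mathbb E[G_{nk}]=\mathbb E[y_n(\ell_n-\ell_k)],$$
which vanishes for $n=N$. Now let $n<N$, and condition on link $n$ being selected. Then $\ell_n=8-3a_n\ge4$. Any other link $k<N$ is selected with conditional probability at most $1/2$. Its conditional mean latency is thus at most $a_k+H_k/2=4-a_k\le3$, while $\ell_N=2$. Therefore $\mathbb E[G_{nk}]\ge0$ for all $n,k$. ■

## VI. Price of Stability and a Numerical Example

### A. Two Links

Consider two convex links with $c_1<r\le R_2$. Let $\Delta=a_2-a_1$ and $\sigma=c_1+c_2-r$. If $r\le c_2$, link 1 is not essential and $V(r)=C^\star(r)$.

If $r>c_2$, both links are essential. Let $h=h_1(\sigma)\ge\Delta$. Of the four basic assignments, one congests link 1 and has $G_{21}=c_2(h-\Delta)$. The other three have $G_{21}\le-(r-c_1)\Delta$, with equality at the social optimum. Link 1 must therefore be congested with probability at least
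$$p=\frac{(r-c_1)\Delta}{(r-c_1)\Delta+c_2(h-\Delta)} .$$
Congest it with probability $p$, and draw the social optimum otherwise. This lottery also satisfies $\mathbb E[G_{12}]\ge0$, because $c_1c_2\ge(r-c_1)(r-c_2)$. Hence
$$V(r)=C^\star(r)+p\,\big[(r-c_2)h+\sigma\Delta\big].$$

Suppose $R_2>c_1$. As $r$ decreases to $c_1$, the ratio $V(r)/C^\star(r)$ tends to one. In contrast, the price of stability of Nash equilibria tends to $a_2/a_1$ [1, Section IV]. Advice thus removes the jump in cost that occurs when the fast link fills.

### B. Three Links

Take triangular diagrams with $c_n=1$, $a_n=n$, and $J_n=5n$. Then $r^{\rm NE}=202/77$ and $r^{\rm CE}=8/3$. Theorem 3(b) gives $V(r)=C^\star(r)$ for all $r\le2$. At $r=2$, this cost is 3, while the best Nash equilibrium costs 6.

At $r=5/2$, all links are essential. Table II gives an obedient lottery of expected cost $5.8$.

**TABLE II. An optimal lottery at demand $5/2$**

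| Probability | Flows | Latencies | Cost |
|---|---|---|---|
| $2/3$ | $(1,1,\tfrac12)$ | $(1,2,3)$ | $4.5$ |
| $4/15$ | $(\tfrac12,1,1)$ | $(6,2,3)$ | $8$ |
| $1/15$ | $(1,\tfrac12,1)$ | $(1,12,3)$ | $10$ |

It is optimal because $C-\frac{24}{25}G_{31}-\frac{17}{25}G_{32}\ge5.8$ on all six basic assignments. For comparison, the social optimum costs $4.5$ and the best Nash equilibrium costs $7.5$. NCF costs $7.5$ for $\alpha<4/15$, and $17/3\approx5.67$ for $4/15\le\alpha<3/5$. In this example, advice without compliance nearly matches control of half of the drivers, and no latency exceeds 12.

## VII. Summary and Concluding Remarks

With horizontal queues, private randomized advice can replace compliance. On secure networks of any topology, it approaches the social optimum. On parallel networks with convex links, the obstacle is the set of essential links, whose jams must share a fixed amount of unused capacity. This led to an exact demand threshold, a criterion for approaching the optimum, and a polynomial-time algorithm for triangular diagrams. One additional linear piece in the diagrams makes existence NP-hard to decide.

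These conclusions rely on risk-neutral drivers and on the selection of steady states. Proposition 1 shows that approaching the optimum can require very severe, though rare, jams. We have not treated the transients needed to form and clear a queue. It also remains to find optimal advice when some drivers are compliant, or when the network is neither secure nor parallel.
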